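# The Price of Latent State Dynamics in Linear Bandits Is Additive and Computational

Claude

*Autonomous unpublished manuscript*

**Abstract**

A contextual bandit driven by a hidden Markov state becomes a linear bandit when posterior beliefs are used as features, but its reward noise is then correlated over time. Existing regret bounds for this reduction multiply $\sqrt T$ by a factor that grows with the memory $\tau$ of the noise. We show that this factor is unnecessary. We give a polynomial-time algorithm with expected regret $\tilde O(d\sqrt T+d^2\tau)$ for $d$-dimensional linear bandits with temporally dependent, action-dependent noise of finite variance. The algorithm is not told $\tau$. It bets on recent rewards, and the profit from these bets pays for the estimation error that correlation causes. We then show that the additive term is a computational barrier. Suppose that $\tau=T^\alpha$ and that learning parity with noise is hard. Up to factors polynomial in the dimension, the optimal two-action regret exponent is then $\max\{1/2,\alpha\}$ for polynomial-time learners and $1/2$ for unrestricted ones.

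## 1 INTRODUCTION

Rewards in bandit applications often depend on a hidden condition that persists for many rounds. For example:

- A recommender serves a user whose passing interests favor some items over others for several days.
- A transmitter chooses among channels whose interference changes much more slowly than packets are sent.
- A clinic assigns treatments while an unobserved strain changes their relative effectiveness.

Nelson et al. [2022] model such problems with a hidden Markov chain that generates both contexts and rewards. They observe that expected rewards are linear in the posterior over the hidden state. The result is a linear bandit whose noise has mean zero but is not a martingale difference sequence. The leading term of their regret bound scales as $\sqrt{T/\gamma}$, where $\gamma$ is the mixing rate of the chain.

This dependence looks unavoidable. If the noise has memory $\tau$, then $T$ rounds may contain only $T/\tau$ independent observations. Indeed, any learner can be forced to choose actions whose gaps in mean reward sum to $\Omega(\sqrt{\tau T})$ (Proposition 2). However, the regret of Nelson et al. counts the rewards actually collected. Correlation that makes estimation slow also makes the next reward predictable. We show that a learner can always set the second effect against the first, without modeling the correlation.

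**Contributions.** (i) We introduce Hedged Linear Elimination (HLE), whose confidence radius measures the correlation present in the data (Theorem 1). (ii) We show that a simple betting rule profits from the same quantity that inflates this radius (Lemma 2). (iii) We obtain regret $\tilde O(d\sqrt T+d^2\tau)$ in polynomial time, without knowledge of $\tau$ (Theorem 2). Memory up to about $\sqrt T/d$ is therefore free. For $Z$ latent states and $K$ actions the bound is $\tilde O(ZK\sqrt T+Z^2K^2/\gamma)$. (iv) We show that, under a standard hardness assumption, polynomial-time learners cannot improve the exponent of $\tau$ (Theorem 3), although exponential-time learners can remove $\tau$ altogether.

## 2 RELATED WORK

**Latent Bandits.** Our setting and benchmark come from Nelson et al. [2022]. Li and Stoltz [2026] point out that past rewards are informative about the current hidden state, which invalidates the usual linear bandit analysis. They update reward estimates in stages and prove $\tilde O(T^{7/8})$ regret with learned beliefs.

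**Bandits with Dependent Noise.** The usual remedy for dependence is to separate decisions from recent rewards, by blocks [Grünewälder and Khaleghi, 2019, Khaleghi, 2024] or by delays [Abélès et al., 2025]. The last of these obtains $\tilde O(\tau d\sqrt T)$ regret under geometric mixing. In our setting, a learner that ignores its last $\tau$ rewards cannot beat $\sqrt{\tau T}$ (Proposition 2). Buyukkalayci et al. [2026] study the different problem of dependence in the contexts.

**Adversarial and Semiparametric Bandits.** Mixing can already be avoided in three cases. Exp4 [Auer et al., 2002] needs no mixing, but takes time exponential in $d$. A bounded disturbance shared by all actions can be removed by randomization [Krishnamurthy et al., 2018]. Adversarial linear contextual bandit algorithms [Neu and Olkhovskaya, 2020, Liu et al., 2023] apply when contexts are i.i.d. and each round's rewards are linear in the features. In a latent bandit the disturbance differs across actions, beliefs are not i.i.d., and linearity holds only after averaging over the hidden state.

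**Techniques.** Several of our components are borrowed:

- comparing the most uncertain pair of plausible actions [Saha, 2021];
- weighting observations by inverse uncertainty, with a variance-adaptive radius [He et al., 2022, Zhao et al., 2023];
- estimating variance from block sums [Liang and Zeger, 1986];
- combining base learners through a biased master [Auer et al., 2002, Agarwal et al., 2017, Foster et al., 2020].

In finance it is known that trend following earns the difference between long-run and short-run variance [Dao et al., 2016], and Lemma 2 is a vector inequality of this kind. Our hardness proof uses the correlation between majority and parity, as in Kalai et al. [2008]. The new steps are to cancel the cost of exploration against the trend-following profit, and to hide a parity problem inside an exactly linear model.

## 3 PROBLEM SETTING

We describe the latent bandit (Section 3.1), a more general linear bandit with dependent noise (Section 3.2), and the reduction between them (Section 3.3). The horizon $T\ge2$ is known, $\Lambda=\log(2T)$, and $\|\cdot\|$ is the Euclidean norm. All unspecified constants are absolute.

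### 3.1 LATENT BANDITS WITH STATE DYNAMICS

A hidden state $z_t\in\{1,\dots,Z\}$, with $Z\geq2$, follows a Markov chain with kernel $\Phi$ and any initial distribution. Given $z_t$, a context $x_t$ and a reward vector $r_t\in\mathbb R^K$ are drawn independently of each other and of the past. The reward $r_t(a)$ has mean $\mu^{(a)}_{z_t}\in[-1,1]$ and variance at most $1$. The belief $p_t^\star$ is the law of $z_t$ given $x_{1:t}$. The minimal mixing rate is
$$\gamma=\min_{z,z'}\sum_{z''}\min\{\Phi(z''|z),\Phi(z''|z')\}.$$

### 3.2 LINEAR BANDITS WITH DEPENDENT NOISE

The environment is a random sequence $(x_t,y_t,r_t)_{t\le T}$ of contexts, hidden mean rewards $y_t\in[-1,1]^K$, and rewards $r_t\in\mathbb R^K$. It is unaffected by the learner's actions and independent of the learner's random seeds. In round $t$ the learner sees $x_t$, chooses $a_t$, and observes $r_t(a_t)$.

Let $\mathcal G_t$ be generated by the environment through round $t$, and let it be trivial for $t\le0$. We assume
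$$\mathbb E[r_t(a)\mid\mathcal G_{t-1},x_t,y_t]=y_t(a),\qquad \mathbb E[r_t(a)^2\mid\mathcal G_{t-1},x_t,y_t]\le2 .$$
Put $f_t(a)=\mathbb E[y_t(a)\mid x_{1:t}]$ and $a_t^\star=\arg\max_af_t(a)$. As in Nelson et al. [2022], the regret is
$$\mathcal R(T)=\sum_{t\le T}\mathbb E\big[r_t(a_t^\star)-r_t(a_t)\big].$$

**Linearity.** The learner is given features $\varphi_t(a)\in\mathbb R^d$, which are functions of $x_{1:t}$ with $\|\varphi_t(a)\|\le1$. There is an unknown $\theta^\star$ with $\|\theta^\star\|\le\sqrt d$ and $|\varphi_t(a)^\top\theta^\star|\le1$. For a known $\Gamma\ge0$, with probability at least $1-1/T$,
$$\sum_t\max_a|f_t(a)-\varphi_t(a)^\top\theta^\star|\le\Gamma. \tag{1}$$
We call the model *exact* if $f_t(a)=\varphi_t(a)^\top\theta^\star$ always, and then take $\Gamma=0$.

**Memory.** The memory $\tau$ is the least integer $k\ge1$ such that
$$\sum_t\mathbb E\max_a\big|\mathbb E[y_t(a)\mid\mathcal G_{t-k},x_{1:t}]-f_t(a)\big|\le T^{-1/2}. \tag{2}$$
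Always $\tau\le T$, and by Jensen's inequality (2) holds for every $k\ge\tau$. Within a window of $\tau$ rounds the dependence is arbitrary. We assume no stationarity.

### 3.3 REDUCTION TO DEPENDENT NOISE

**Lemma 1.** *A latent bandit with $\gamma>0$ and features $\varphi_t(a)=e_a\otimes p_t^\star$ is an exact instance of Section 3.2, with $d=ZK$ and*
$$\tau\le\lceil\gamma^{-1}\log(2T^3\log Z)\rceil .$$
*If $p_t^\star$ is replaced by a probability vector $\hat p_t$ computed from $x_{1:t}$, then (1) holds whenever $\sum_t\|\hat p_t-p_t^\star\|_1\le\Gamma$ with probability at least $1-1/T$.*

*Proof.* Take $y_t(a)=\mu^{(a)}_{z_t}$ and let $\theta^\star$ stack the vectors $\mu^{(a)}$. Only the bound on $\tau$ needs an argument. The terms of (2) with $t\le k$ vanish.

For $t>k$ and $t-k\le s\le t$, let $\tilde p_s$ be the law of $z_s$ given $(z_{t-k},x_{1:s})$. The quantity $\mathbb E\,\mathrm{KL}(\tilde p_{t-k}\|p^\star_{t-k})$ is a conditional entropy, so it is at most $\log Z$. Applying $\Phi$ to two distributions multiplies their KL divergence by at most $1-\gamma$ [Boyen and Koller, 1998]. By the chain rule, conditioning both on the next context does not increase the expected divergence. Pinsker's inequality now gives
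$$\mathbb E\|\tilde p_t-p_t^\star\|_1\le\sqrt{2e^{-\gamma k}\log Z}.$$
By the Markov property and Jensen's inequality, this bounds the $t$-th term of (2). For the stated $k$ it is at most $T^{-3/2}$. □

## 4 HEDGED LINEAR BANDIT ALGORITHMS

**Elimination and Betting.** HLE with block length $k$ cuts time into blocks of $k$ rounds, the last possibly shorter. One copy of Algorithm 1 handles the odd blocks and another handles the even blocks. We denote the blocks of one copy by $I_1,\dots,I_J$. Consecutive ones are separated by $k$ rounds.

Old rewards decide *which two* actions are compared, so this choice is almost unrelated to the current noise. Recent rewards decide *how to lean* between the two. Below, $\Pi_b$ is projection onto the Euclidean ball of radius $b$, ties are broken by a fixed rule, and $c\ge1$ is a large constant.

> **Algorithm 1: Hedged Linear Elimination (one copy, block length $k$)**
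>
> Set $B_0=I$, $h_0=0$, $Q_0=U_0=0$ and $M=2k+\sqrt T$. For each $j$, write $B_j=L_jL_j^\top$ (Cholesky), $\hat\theta_j=B_j^{-1}h_j$, and
> $$R_j=c\Big(\sqrt{\Lambda Q_j}+U_j/\sqrt T+\Lambda(\sqrt T+\Gamma)+dk\Lambda^2\Big).\tag{3}$$
> **For** $j=1,\dots,J$, set $u=0$, and **for** each $t\in I_j$:
>
> 1. Let $\mathcal A_t$ contain the actions $a$ such that, for all $a'$,
> $$(\varphi_t(a')-\varphi_t(a))^\top\hat\theta_{j-1}\le R_{j-1}\|\varphi_t(a')-\varphi_t(a)\|_{B_{j-1}^{-1}}.$$
> 2. Choose $a_t^+,a_t^-\in\mathcal A_t$ to maximize $w_t=\|\psi_t\|_{B_{j-1}^{-1}}$, where $\psi_t=\varphi_t(a_t^+)-\varphi_t(a_t^-)$. Put $v_t=L_{j-1}^{-1}\psi_t/w_t$, or $v_t=0$ if $w_t=0$.
> 3. Set $\beta_t=u^\top v_t$. Recommend $a_t^+$ with probability $\pi_t=\frac12+\frac{\beta_t}4$, and $a_t^-$ otherwise.
> 4. Receive feedback $(\hat\delta_t,\sigma_t^2)$. Update $u\leftarrow\Pi_1\big(u+\hat\delta_tv_t/(2k)\big)$.
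>
> At the end of block $j$, put $s_j=\sum_{t\in I_j}\hat\delta_tv_t$ and $\bar s_j=\Pi_M(s_j)$, and update
> $$B_j=B_{j-1}+\sum_{t\in I_j:\,w_t>0}\frac{\psi_t\psi_t^\top}{w_t},\qquad h_j=h_{j-1}+L_{j-1}\bar s_j,$$
> $$Q_j=Q_{j-1}+\|\bar s_j\|^2,\qquad U_j=U_{j-1}+\sum_{t\in I_j}\sigma_t^2 .$$

The set $\mathcal A_t$ contains the greedy action, so it is nonempty. The feedback $\hat\delta_t$ estimates $\delta_t=y_t(a_t^+)-y_t(a_t^-)$, and $\sigma_t^2$ bounds its second moment.

**Unknown Memory.** Algorithm 2 runs HLE at geometrically spaced block lengths and supplies the feedback. Put
$$k_0=\lceil\sqrt T/(d\Lambda)\rceil,\qquad N=\lceil\log_2T\rceil+1,\qquad\kappa=c'd\Lambda/\sqrt T,$$
where $c'$ is a large constant. We assume $\kappa\le1$ and $2N\le\sqrt T$. Otherwise any policy satisfies Theorem 2, because $\mathcal R(T)\le2T$.

> **Algorithm 2: Adaptive HLE**
>
> Base learner $i\in\{1,\dots,N\}$ is HLE with block length $2^{i-1}k_0$. **For** $t=1,\dots,T$:
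>
> 1. Form the distributions $q_t(i)\propto\exp\big(\frac1{2\sqrt T}\sum_{s<t}g_s(i)\big)$ and $\nu_t(i)=(1-\frac N{\sqrt T})q_t(i)+\frac1{\sqrt T}$.
> 2. Draw $i_t\sim\nu_t$, play its recommendation, and observe the reward $r$.
> 3. For every $i$, put $\hat r_t(i)=\mathbf 1\{i_t=i\}\,r/\nu_t(i)$ and $g_t(i)=\Pi_{\sqrt T}(\hat r_t(i))+\kappa/\nu_t(i)$.
> 4. Send base $i$ the value $\sigma_t^2=11/\nu_t(i)$. Using its own $\pi_t$, send it $\hat\delta_t=\hat r_t(i)/\pi_t$ if its coin chose $a_t^+$, and $\hat\delta_t=-\hat r_t(i)/(1-\pi_t)$ otherwise.

A round takes $O((K^2d+Kd^2+d^3)\log T)$ elementary real operations, and $O(d^2\log T)$ numbers are kept between rounds.

Let $\mathcal F_t$ be generated by $\mathcal G_t$ and the seeds through round $t$, and let $\mathcal F_t^-=\sigma(\mathcal F_{t-1},x_t,y_t)$. Since $\pi_t\in[\frac14,\frac34]$, we have $2/(\pi_t(1-\pi_t))\le11$. So the feedback of every base satisfies
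$$\mathbb E[\hat\delta_t\mid\mathcal F_t^-]=\delta_t,\qquad\mathbb E[\hat\delta_t^2\mid\mathcal F_t^-]\le\sigma_t^2\le11\sqrt T. \tag{4}$$

## 5 THEORETICAL ANALYSIS

We (i) bound the estimation error in terms of the observed block variance $Q_j$, (ii) show that the bets pay for $Q_j$, which gives the regret bound, and (iii) prove lower bounds.

### 5.1 ESTIMATION ERROR

Fix one copy of Algorithm 1. The larger of the two gaps of the compared actions is
$$\Delta_t=\max_a\varphi_t(a)^\top\theta^\star-\min_{a\in\{a_t^+,a_t^-\}}\varphi_t(a)^\top\theta^\star .$$

**Theorem 1.** *Suppose that $k\ge\tau$ and that (4) holds. With probability at least $1-5/T$, we have $\|\hat\theta_j-\theta^\star\|_{B_j}\le R_j$ for all $j\le J$, and*
$$\sum_{j\le J}\sum_{t\in I_j}\Delta_t\le6d\Lambda R_J .$$

*Proof (Outline).* The full proof is in Appendix A. The gaps between blocks make the centered block sums nearly a martingale difference sequence. In whitened coordinates, the estimation error adds one such increment per block and is then contracted. A dimension-free martingale inequality bounds it by the predictable variance, which we compare with $Q_j$. The weights $1/w_t$ let the log-determinant control the sum of the widths. □

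The variance $Q_J$ can be of order $kT$. Theorem 1 alone therefore gives only a bound of order $d\sqrt{kT}$.

### 5.2 REGRET BOUND

The mean reward of the recommendation, given $\mathcal F_t^-$, is
$$\rho_t=\tfrac12\big(y_t(a_t^+)+y_t(a_t^-)\big)+\tfrac14\beta_t\delta_t. \tag{5}$$
The last term is the profit from betting. It grows linearly in $Q_J$, while the cost in Theorem 1 grows as $\sqrt{Q_J}$.

**Lemma 2.** *If (4) holds, then*
$$\mathbb E\sum_{j\le J}\sum_{t\in I_j}\beta_t\delta_t\ \ge\ \frac{\mathbb EQ_J-4\,\mathbb EU_J}{8k}.$$

*Proof.* Within a block, $u$ follows projected gradient ascent from $0$ with step $1/(2k)$. The standard bound [Zinkevich, 2003] gives, for every $\|u'\|\le1$,
$$\sum_{t\in I_j}\beta_t\hat\delta_t\ge u'^\top s_j-k\|u'\|^2-\frac1{4k}\sum_{t\in I_j}\hat\delta_t^2 .$$
Taking $u'=\Pi_{2k}(s_j)/(2k)$ yields
$$4k\sum_{t\in I_j}\beta_t\hat\delta_t\ge\min\{\|s_j\|,2k\}^2-\sum_{t\in I_j}\hat\delta_t^2. \tag{6}$$

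Let $n_j=\sum_{t\in I_j}(\hat\delta_t-\delta_t)v_t$. Since $|\delta_t|\le2$, we have $\|s_j\|\le2k+\|n_j\|$, and hence
$$\|\bar s_j\|^2\le2\min\{\|s_j\|,2k\}^2+2\|n_j\|^2. \tag{7}$$

Both $v_t$ and $\beta_t$ are $\mathcal F_t^-$-measurable. By (4), $\mathbb E\beta_t\hat\delta_t=\mathbb E\beta_t\delta_t$, and the summands of $n_j$ are martingale differences. So $\sum_j\mathbb E\|n_j\|^2$ and $\sum_j\sum_{t\in I_j}\mathbb E\hat\delta_t^2$ are both at most $\mathbb EU_J$. Combine (6) and (7), sum over $j$, and take expectations. □

Our main result follows.

**Theorem 2.** *On every instance of Section 3.2, Algorithm 2 satisfies*
$$\mathcal R(T)\le C\Big(d(\sqrt T+\Gamma)\Lambda^2+d^2\tau\Lambda^3\Big).$$
*In particular, on a latent bandit with the true beliefs as features,*
$$\mathcal R(T)=O\Big(ZK\sqrt T\log^2T+\frac{Z^2K^2}{\gamma}\log^4T\Big).$$

*Proof (Outline).* The full proof is in Appendix B. For a base with $k\ge\tau$, Theorem 1 and Lemma 2 show that the block variance enters the regret only through
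$$6cd\Lambda^{3/2}\sqrt{\mathbb EQ_J}-\frac{\mathbb EQ_J}{32k}\ \le\ 288c^2d^2k\Lambda^3. \tag{8}$$
The remaining dependence on the feedback is linear in $\sum_t1/\nu_t(i)$. The bonus $\kappa/\nu_t(i)$ in Algorithm 2 cancels it. □

**Structure of Theorem 2.** For exact models with $\tau\le\sqrt T/(d\Lambda)$, the regret is $O(d\sqrt T\log^2T)$. Up to logarithms this is optimal even for independent noise, where the minimax regret is $\Omega(d\sqrt T)$ for $K=2^d$ and $T\ge d^2$ [Lattimore and Szepesvári, 2020, Theorem 24.1]. The bound differs from Theorem 2 of Nelson et al. [2022] in three ways:

- *Mixing.* The rate $\gamma$ leaves the leading term, and the algorithm needs no estimate of it.
- *Assumptions.* We need no equilibrium start, no lower bound on the probability of playing optimally, no covariance eigenvalue bound, and no density of beliefs near decision boundaries. Finite reward variance still suffices.
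- *Learned beliefs.* Any belief estimator with a known error budget $\Gamma=\tilde O(\sqrt T)$ preserves the $\sqrt T$ rate.

### 5.3 LOWER BOUNDS

We first record that the additive term has no statistical cause. This is a direct application of Exp4.

**Proposition 1.** *For exact models with rewards in $[-1,1]$, some learner has $\mathcal R(T)\le2\sqrt{2KTd\log(3T\sqrt d)}+2$, whatever the memory.*

*Proof.* Take a $1/T$-net of the ball of radius $\sqrt d$, with at most $(3T\sqrt d)^d$ points. Each point $\theta$ defines an expert that plays $\arg\max_a\varphi_t(a)^\top\theta$. The expert nearest to $\theta^\star$ acts on $x_{1:t}$ alone, so its regret is at most $2$. For any fixed sequence of advice and of rewards in $[0,1]$, Exp4 with $m$ experts has expected regret at most $\sqrt{2KT\log m}$ [Lattimore and Szepesvári, 2020, Theorem 18.1]. Condition on the environment and rescale. □

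For $S\subseteq\{1,\dots,n\}$ let $\chi_S(x)=\prod_{i\in S}x_i$. In *learning parity with noise* (LPN), $S$ is uniformly random. Each sample consists of a uniform $x\in\{\pm1\}^n$ and the label $\chi_S(x)$, flipped independently with probability $1/4$. The LPN assumption [Blum et al., 1993] states that no randomized polynomial-time algorithm distinguishes such samples from uniformly labeled ones with inverse-polynomial advantage.

**Theorem 3.** *Let $d\ge2$ and $1\le k\le T$. Suppose a learner has regret at most $k/(12d^{3/2})$ on every exact two-action instance with dimension $d$, rewards in $\{\pm1\}$ and memory at most $k$. Then running it for $k$ rounds distinguishes $k$ LPN samples in dimension $d-1$ from uniformly labeled ones, with advantage at least $1/(12\sqrt d)$.*

*Consequently, under the LPN assumption, for $0\le\alpha'<\alpha\le1$ no polynomial-time learner has regret $\mathrm{poly}(d)\,T^{\alpha'}$ on all such instances with memory at most $T^\alpha$.*

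*Proof (Outline).* The full proof is in Appendix C. The benchmark takes a majority vote over a secret set $S$. In a rare hidden state that lasts $k$ rounds, rewards are a noisy parity of $S$. The benchmark profits there, because majority correlates with parity. The common hidden state restores exact linearity and gives the learner no way to recover the loss. □

Combine Theorems 2 and 3 with Proposition 1 and the classical $\Omega(\sqrt T)$ bound. For exact two-action models with bounded rewards and memory at most $T^\alpha$, and up to factors $\mathrm{poly}(d)$, the optimal regret exponent is $1/2$ without computational limits. Under LPN it is $\max\{1/2,\alpha\}$ in polynomial time.

Finally, Theorem 2 cannot be obtained by bounding the gaps of the chosen actions, or by delaying feedback.

**Proposition 2.** *For $1\le k\le T$ and any learner, some exact instance with $d=1$, $K=2$ and memory at most $k$ has*
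$$\sum_t\mathbb E[f_t(a_t^\star)-f_t(a_t)]\ge\sqrt{kT}/12 .$$
*If the learner uses only rewards that are at least $k$ rounds old, the same bound holds for $\mathcal R(T)$.*

*Proof.* Let $\varphi_t(a)=a\in\{\pm1\}$, $m=\lceil T/k\rceil$ and $\theta^\star=\pm\varepsilon$, where $\varepsilon=1/(4\sqrt m)$. For each of the $m$ blocks of $k$ rounds, draw an independent sign $Y$ with mean $\theta^\star$. Set $r_t(a)=y_t(a)=aY$ throughout the block.

The two environments have KL divergence at most $4m\varepsilon^2=1/4$, so their total variation distance is below $1/2$. Averaged over the two, each round is therefore a mistake with probability at least $1/4$. A mistake has gap $2\varepsilon$, and $\varepsilon T/2\ge\sqrt{kT}/12$.

If $a_t$ uses only rewards that are at least $k$ rounds old, it is independent of the current sign. Then $\mathbb E\,r_t(a_t)=\mathbb E f_t(a_t)$. □

## 6 CONCLUSION & DISCUSSION

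Latent dynamics can slow estimation by a factor $\sqrt\tau$, yet they need only add $\tilde O(d^2\tau)$ to the regret of an efficient learner. In the general linear model, linear growth in $\tau$ is forced by computation alone.

Several questions remain. Our hard instances are not small hidden Markov models with the full belief as the feature vector. For that subclass, we do not know whether a polynomial-time learner can remove $1/\gamma$ entirely. We also do not claim that the factor $d^2$ is optimal, or that $ZK$ is optimal for latent bandits. Finally, our guarantees hold in expectation, against the benchmark that acts on contexts alone, and for latent dynamics that the actions do not affect.

## References

B. Abélès, E. Clerico, H. Flynn, and G. Neu. Linear bandits with non-i.i.d. noise. arXiv:2505.20017, 2025.

A. Agarwal, H. Luo, B. Neyshabur, and R. Schapire. Corralling a band of bandit algorithms. In *COLT*, 2017.

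P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1), 2002.

A. Blum, M. Furst, M. Kearns, and R. Lipton. Cryptographic primitives based on hard learning problems. In *CRYPTO*, 1993.

X. Boyen and D. Koller. Tractable inference for complex stochastic processes. In *UAI*, 1998.

K. Buyukkalayci, O. Hanna, and C. Fragouli. Mixing makes Markovian contexts cheap for linear bandits. arXiv:2603.12530, 2026.

T.-L. Dao, T.-T. Nguyen, C. Deremble, Y. Lempérière, J.-P. Bouchaud, and M. Potters. Tail protection for long investors: Trend convexity at work. Preprint, 2016.

D. Foster, C. Gentile, M. Mohri, and J. Zimmert. Adapting to misspecification in contextual bandits. In *NeurIPS*, 2020.

S. Grünewälder and A. Khaleghi. Approximations of the restless bandit problem. *JMLR*, 20, 2019.

J. He, D. Zhou, T. Zhang, and Q. Gu. Nearly optimal algorithms for linear contextual bandits with adversarial corruptions. In *NeurIPS*, 2022.

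A. Kalai, A. Klivans, Y. Mansour, and R. Servedio. Agnostically learning halfspaces. *SIAM Journal on Computing*, 37(6), 2008.

A. Khaleghi. Restless linear bandits. arXiv:2405.10817, 2024.

A. Krishnamurthy, Z. S. Wu, and V. Syrgkanis. Semiparametric contextual bandits. In *ICML*, 2018.

T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

Z. Li and G. Stoltz. A direct approach for handling contextual bandits with latent state dynamics. arXiv:2604.08149, 2026.

K.-Y. Liang and S. Zeger. Longitudinal data analysis using generalized linear models. *Biometrika*, 73(1), 1986.

H. Liu, C.-Y. Wei, and J. Zimmert. Bypassing the simulator: Near-optimal adversarial linear contextual bandits. In *NeurIPS*, 2023.

E. Nelson, D. Bhattacharjya, T. Gao, M. Liu, D. Bouneffouf, and P. Poupart. Linearizing contextual bandits with latent state dynamics. In *UAI*, 2022.

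G. Neu and J. Olkhovskaya. Efficient and robust algorithms for adversarial linear contextual bandits. In *COLT*, 2020.

R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 22(4), 1994.

A. Saha. Optimal algorithms for stochastic contextual preference bandits. In *NeurIPS*, 2021.

H. Zhao, J. He, D. Zhou, T. Zhang, and Q. Gu. Variance-dependent regret bounds for linear bandits and reinforcement learning: Adaptivity and computational efficiency. In *COLT*, 2023.

M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *ICML*, 2003.

## A PROOF OF THEOREM 1

We use two concentration inequalities. The first follows the argument of Pinelis [1994].

**Lemma A.1.** *Let $\mathbb E_j$ denote conditional expectation along a filtration indexed by $0\le j\le J\le T$. Each of the following holds with probability at least $1-1/T$, simultaneously for all $j$.*

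*(a) Let $\xi_j\in\mathbb R^d$ be martingale differences with $\|\xi_j\|\le b$, and put $V_j=\sum_{i\le j}\mathbb E_{i-1}\|\xi_i\|^2$. Let $Y_j$ be adapted, with $Y_0=0$ and $\|Y_j\|\le\|Y_{j-1}+\xi_j\|$. Then $\|Y_j\|\le6\sqrt{\Lambda V_j}+4b\Lambda$.*

*(b) If $\omega_j\in[0,b]$ is adapted, then $\sum_{i\le j}\mathbb E_{i-1}\omega_i\le2\sum_{i\le j}\omega_i+2b\Lambda$.*

*Proof.* (a) Fix $0<\lambda\le1/b$ and let $F(y)=\cosh(\lambda\|y\|)$. The Hessian of $F$ has operator norm at most $\lambda^2F$, and $F$ changes by a factor of at most $e$ over distance $b$. Taylor's theorem gives
$$\mathbb E_{j-1}F(Y_j)\le F(Y_{j-1})\big(1+2\lambda^2\mathbb E_{j-1}\|\xi_j\|^2\big).$$
So $F(Y_j)e^{-2\lambda^2V_j}$ is a nonnegative supermartingale. By Ville's inequality, with probability at least $1-T^{-2}$ we have $\|Y_j\|\le2\lambda V_j+2\Lambda/\lambda$ for all $j$.

Take a union bound over $\lambda=2^{-i}/b$ for $0\le i\le\lceil\log_2T\rceil$. Since $V_j\le Tb^2$, one of these values lies in $[\lambda^\star/2,\lambda^\star]$, where $\lambda^\star=\min\{1/b,\sqrt{\Lambda/V_j}\}$. This value gives the claim.

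(b) Since $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp\big(\sum_{i\le j}(\frac12\mathbb E_{i-1}\omega_i-\omega_i)/b\big)$ is a supermartingale. Apply Ville's inequality. □

**Step 1: Conditioning.** Let $\mathcal H_t=\sigma(\mathcal F_{t-k},x_{1:t})\subseteq\mathcal F_t^-$. Let $\mathcal E_j=\mathcal F_{\max I_j}$, with $\mathcal E_0$ trivial, and write $\mathbb E_j=\mathbb E[\,\cdot\mid\mathcal E_j]$. The gap between blocks gives $\mathcal E_{j-1}\subseteq\mathcal H_t$ for $t\in I_j$. Hence $a_t^\pm$, $\psi_t$ and $v_t$ are $\mathcal H_t$-measurable. Define
$$m_t(a)=\mathbb E[y_t(a)\mid\mathcal H_t],\qquad b_t=\max_a|m_t(a)-\varphi_t(a)^\top\theta^\star|.$$
The seeds are independent of the environment, so $m_t(a)=\mathbb E[y_t(a)\mid\mathcal G_{t-k},x_{1:t}]$. By (1), (2) and Markov's inequality,
$$\mathbb P\Big(\sum_tb_t>\Gamma+\sqrt T\Big)\le\frac2T,\qquad\mathbb E\sum_tb_t\le\Gamma+3. \tag{9}$$

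**Step 2: The sum of the widths.** Let $W_j=\sum_{t\in I_j}w_t$. We have
$$B_j=L_{j-1}\Big(I+\sum_{t\in I_j}w_tv_tv_t^\top\Big)L_{j-1}^\top,$$
so $\det B_j\ge(1+W_j)\det B_{j-1}$. Also $\|\psi_t\|^2/w_t\le2\|B_{j-1}\|^{1/2}$, which implies $\|B_j\|^{1/2}\le\|B_{j-1}\|^{1/2}+|I_j|$. Thus $\log\det B_J\le2d\log(1+T)$, and
$$\sum_{j\le J}\min\{1,W_j\}\le\sum_{j\le J}\log_2(1+W_j)\le3d\Lambda. \tag{10}$$

Call block $i$ *valid* if $\|\hat\theta_{i-1}-\theta^\star\|_{B_{i-1}}\le R_{i-1}$. In a valid block, $\mathcal A_t$ contains every maximizer of $\varphi_t(a)^\top\theta^\star$. Moreover, any $a,a'\in\mathcal A_t$ satisfy $|(\varphi_t(a)-\varphi_t(a'))^\top\theta^\star|\le2R_{i-1}w_t$. Therefore $\Delta_t\le\min\{2,2R_{i-1}w_t\}$.

The radii are nondecreasing and at least $k$. So if blocks $1,\dots,j$ are valid, (10) gives
$$\sum_{i\le j}\sum_{t\in I_i}\Delta_t\le2\sum_{i\le j}\min\{k,R_{i-1}W_i\}\le6d\Lambda R_j. \tag{11}$$
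Put $\ell_i=\sum_{t\in I_i}(\psi_t^\top\theta^\star)v_t$. Since $\|\ell_i\|\le\sum_{t\in I_i}\Delta_t\le2k$, the same hypothesis gives
$$\sum_{i\le j}\|\ell_i\|^2\le12dk\Lambda R_j. \tag{12}$$

**Step 3: The error recursion.** Let $X_j=L_j^{-1}(h_j-B_j\theta^\star)$, so that $\|X_j\|=\|\hat\theta_j-\theta^\star\|_{B_j}$. The updates give
$$X_0=-\theta^\star,\qquad X_j=D_j(X_{j-1}+\bar s_j-\ell_j),\qquad D_j=L_j^{-1}L_{j-1}.$$
Here $\|D_j\|\le1$, because $B_{j-1}\preceq B_j$.

Let $\bar\ell_j=\sum_{t\in I_j}(m_t(a_t^+)-m_t(a_t^-))v_t$. Then $\sum_j\|\bar\ell_j-\ell_j\|\le2\sum_tb_t$. Conditioning each summand on $\mathcal H_t$ and using (4) shows that $\mathbb E_{j-1}[s_j-\bar\ell_j]=0$. Define
$$\zeta_j=\bar s_j-\bar\ell_j,\qquad\xi_j=\zeta_j-\mathbb E_{j-1}\zeta_j .$$
These satisfy $\|\zeta_j\|\le2M$ and $\|\xi_j\|\le4M$.

With $n_j$ as in Lemma 2,
$$\|s_j-\bar s_j\|\le(\|n_j\|-\sqrt T)_+\le\|n_j\|^2/\sqrt T.$$
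Hence
$$\|\mathbb E_{j-1}\zeta_j\|\le\mathbb E_{j-1}[U_j-U_{j-1}]/\sqrt T. \tag{13}$$
Set $Y_0=0$ and $Y_j=D_j(Y_{j-1}+\xi_j)$. Comparing the two recursions gives
$$\|X_j\|\le\|Y_j\|+\|\theta^\star\|+\sum_{i\le j}\|\mathbb E_{i-1}\zeta_i\|+2\sum_tb_t. \tag{14}$$

**Step 4: Concentration.** Apply Lemma A.1(a) to $Y_j$. Apply part (b) to $\|\zeta_j\|^2\le4M^2$ and to $U_j-U_{j-1}\le11k\sqrt T$. Together with (9) and (13), this gives an event of probability at least $1-5/T$ on which $\sum_tb_t\le\Gamma+\sqrt T$ and, for all $j$,
$$\|Y_j\|\le6\sqrt{\Lambda\Big(2\sum_{i\le j}\|\zeta_i\|^2+8M^2\Lambda\Big)}+16M\Lambda,$$
$$\sum_{i\le j}\|\mathbb E_{i-1}\zeta_i\|\le\frac{2U_j}{\sqrt T}+22k\Lambda .$$
On this event we also have
$$\sum_{i\le j}\|\zeta_i\|^2\le3Q_j+3\sum_{i\le j}\|\ell_i\|^2+12(\Gamma+\sqrt T)^2 .$$
Substitute these bounds into (14) and compare with (3). For a constant $C_1$ that does not depend on $c$,
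$$\|X_j\|\le C_1\Big(\frac{R_j}c+\sqrt{\Lambda\textstyle\sum_{i\le j}\|\ell_i\|^2}\Big). \tag{15}$$

**Step 5: Induction.** We have $\|X_0\|\le\sqrt d\le R_0$. Suppose that $\|X_i\|\le R_i$ for all $i<j$, so that blocks $1,\dots,j$ are valid. By (12), (15) and $dk\Lambda^2\le R_j/c$,
$$\|X_j\|\le C_1\big(1/c+\sqrt{12/c}\,\big)R_j\le R_j$$
once $c$ is large enough. This proves the first claim, and (11) gives the second. □

## B PROOF OF THEOREM 2

**Step 1: One base learner.** Let $k\ge\max\{\tau,k_0\}$, and sum over the rounds of one copy. The actions $a_t^\star$ and $a_t^\pm$ are $\mathcal H_t$-measurable. Conditioning on $\mathcal H_t$ and using (5) gives
$$\mathbb E[r_t(a_t^\star)-\rho_t]\le\mathbb E\big[\Delta_t+2b_t-\tfrac14\beta_t\delta_t\big].$$
The failure event of Theorem 1 contributes at most $2T\cdot5/T=10$ to $\mathbb E\sum_t\Delta_t$. By Theorem 1, (9) and Lemma 2,
$$\sum_t\mathbb E[r_t(a_t^\star)-\rho_t]\le6d\Lambda\,\mathbb ER_J+2\Gamma+16-\frac{\mathbb EQ_J}{32k}+\frac{\mathbb EU_J}{8k}.$$

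Insert (3), and use $\mathbb E\sqrt{Q_J}\le\sqrt{\mathbb EQ_J}$, the elementary inequality (8), and $1/k\le d\Lambda/\sqrt T$. Then add the two copies. For base $i$, whose recommendation has mean reward $\rho_t(i)$, we obtain
$$\sum_{t\le T}\mathbb E[r_t(a_t^\star)-\rho_t(i)]\le C_2\Big(d\Lambda^2(\sqrt T+\Gamma)+d^2k\Lambda^3+\frac{d\Lambda}{\sqrt T}\,\mathbb E\sum_{t\le T}\frac1{\nu_t(i)}\Big). \tag{16}$$
The constant $C_2$ does not depend on $c'$.

**Step 2: The master.** Put $\eta=1/(2\sqrt T)$. Since $\kappa\le1$ and $\nu_t(i)\ge T^{-1/2}$, we have $|\eta g_t(i)|\le1$. The exponential weights argument, with $e^x\le1+x+x^2$, gives for each $i$
$$\sum_tg_t(i)\le\frac{\log N}\eta+\sum_t\sum_lq_t(l)\big(g_t(l)+\eta g_t(l)^2\big). \tag{17}$$

Given $\mathcal F_t^-$, the estimate $\hat r_t(l)$ has mean $\rho_t(l)$ and second moment at most $2/\nu_t(l)$. Clipping at $\sqrt T$ changes its mean by at most $2/(\nu_t(l)\sqrt T)$. Using $q_t\le2\nu_t$, we get
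$$\mathbb E[g_t(i)\mid\mathcal F_t^-]\ge\rho_t(i)+\frac{\kappa-2/\sqrt T}{\nu_t(i)},$$
$$\sum_lq_t(l)\,\mathbb E[g_t(l)\mid\mathcal F_t^-]\le\sum_lq_t(l)\rho_t(l)+2N\big(\kappa+2/\sqrt T\big),$$
$$\eta\sum_lq_t(l)\,\mathbb E[g_t(l)^2\mid\mathcal F_t^-]\le4N/\sqrt T+2N\kappa^2 .$$
Also $\sum_lq_t(l)\rho_t(l)\le\sum_l\nu_t(l)\rho_t(l)+2N/\sqrt T$, and the last sum has expectation $\mathbb E\,r_t(a_t)$. Taking expectations in (17) therefore gives
$$\sum_t\mathbb E[\rho_t(i)-r_t(a_t)]\le12N\sqrt T+4N\kappa T-\Big(\kappa-\frac2{\sqrt T}\Big)\mathbb E\sum_t\frac1{\nu_t(i)}. \tag{18}$$

**Step 3: Combining the bounds.** Let $i$ be the first base whose block length $k$ is at least $\tau$. It exists because $\tau\le T$, and it has $k\le k_0+2\tau$. Choose $c'\ge C_2+2$ and add (16) and (18). The terms in $1/\nu_t(i)$ have a nonpositive sum. Finally, $N\kappa T=O(d\Lambda^2\sqrt T)$ and $d^2k_0\Lambda^3\le d\Lambda^2\sqrt T+d^2\Lambda^3$. This proves the first bound.

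The latent bandit bound is trivial if $Z>T$, and otherwise follows from Lemma 1. □

## C PROOF OF THEOREM 3

Let $n=d-1$ and fix $S\subseteq\{1,\dots,n\}$.

**Step 1: A linear function whose sign correlates with parity.** For $x\in\{\pm1\}^n$ define
$$G(x)=\pm\frac1{2d}\Big(\sum_{i\in S}x_i+\mathbf 1\{|S|\text{ is even}\}\Big).$$
The bracket is an odd integer, so $1/(2d)\le|G(x)|\le1/2$.

Let $j=\lfloor|S|/2\rfloor$. Majority on $2j+1$ bits has no Fourier coefficients of even degree, and its top coefficient has absolute value $4^{-j}\binom{2j}j$ [O'Donnell, 2014, Section 5.3]. The sign of the bracket is this majority function, with one input fixed to $1$ when $|S|$ is even. In both cases its correlation with $\chi_S$ equals the top coefficient. Since $4^{-j}\binom{2j}j\ge1/(2\sqrt j)$ for $j\ge1$, we can choose the sign in the definition of $G$ so that
$$\mathbb E_x[\operatorname{sign}(G(x))\,\chi_S(x)]\ge1/\sqrt{2d}. \tag{19}$$

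**Step 2: The instance.** Contexts are independent and uniform on $\{\pm1\}^n$. The actions are $a=\pm1$, with features $\varphi_t(a)=a\,(x_t,1)/\sqrt d$. The rewards are $r_t(a)=y_t(a)=aY_t$ for labels $Y_t\in\{\pm1\}$.

A hidden state, drawn once and independently of the contexts, is *rare* with probability $q=1/(2d)$ and *common* otherwise. Given the contexts and the hidden state, the labels are independent, with the following means:

| Rounds | Hidden state | Mean of $Y_t$ |
|---|---|---|
| $t\le k$ | rare | $\chi_S(x_t)/2$ |
| $t\le k$ | common | $\big(G(x_t)-q\chi_S(x_t)/2\big)/(1-q)$ |
| $t>k$ | either | $G(x_t)$ |

The second mean has absolute value at most $5/6$. It has the sign of $G(x_t)$, because $q/2<1/(2d)$.

Averaging over the hidden state gives $f_t(a)=aG(x_t)$ in every round. So the model is exact, with $\|\theta^\star\|\le1/2$, and $a_t^\star=\operatorname{sign}G(x_t)$. For $t\le k$ the field $\mathcal G_{t-k}$ is trivial. For $t>k$ the label is independent of the past given $x_t$. Hence the memory is at most $k$.

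**Step 3: Regret.** In the common state, and in all rounds $t>k$, the action $a_t^\star$ is optimal even given the hidden state and the past. These cases contribute nonnegative regret.

In the rare state, (19) shows that the benchmark earns at least $1/(3\sqrt d)$ in expectation in each of the first $k$ rounds. Let
$$A_S=\frac1k\sum_{t\le k}\mathbb E[a_tY_t\mid\text{rare}].$$
Then
$$\mathcal R(T)\ge\frac k{2d}\Big(\frac1{3\sqrt d}-A_S\Big).$$
The assumed regret bound therefore forces $A_S\ge1/(6\sqrt d)$ for every $S$.

**Step 4: The distinguisher.** Given samples $(x_t,Y_t)_{t\le k}$, run the learner with contexts $x_t$ and rewards $a_tY_t$. Pick a uniformly random $t\le k$ and accept if $a_t=Y_t$.

LPN samples with secret $S$ have exactly the law of the first $k$ rounds in the rare state. They are accepted with probability $(1+A_S)/2\ge\frac12+\frac1{12\sqrt d}$. Uniform labels are accepted with probability exactly $\frac12$. This proves the first statement.

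For the second statement, suppose a polynomial-time learner has regret at most $Cd^CT^{\alpha'}$. Take $T=d^m$ and $k=\lfloor T^\alpha\rfloor$, with a fixed integer $m>(C+2)/(\alpha-\alpha')$. For large $d$ the regret is below $k/(12d^{3/2})$. The distinguisher then has inverse-polynomial advantage and runs in time polynomial in $d$, which contradicts the LPN assumption. □
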